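\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{Steepest ascent with backcrossing is polynomial\\ in bounded treewidth problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steepest ascent can need exponentially many steps even when the constraint graph has bounded treewidth.
We show that this behaviour disappears if, before each step, the current assignment is recombined with one of its own ancestors, chosen at random.
On $n$ Boolean variables with a constraint graph of treewidth $k$, the resulting search reaches a local optimum in $n^{O(k)}$ expected steps, for all weights, all starting points and all rules for choosing improving steps.
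The recombination can be partition crossover, or a crossover that only compares fitness values and knows nothing about the graph.
If the variables are listed in an order of vertex separation $k$, then ordinary two-point crossover is enough.
In contrast, we construct single-peaked landscapes of pathwidth 6 on which, from a designated start, uniformly random mutations of any size and uniform crossover need $2^{\Omega(n^{1/3})}$ trials with high probability, provided that no parent is less fit than the start.
\end{abstract}

\section{Introduction}

This paper asks whether bounded treewidth is of any use to local search.
It is certainly of use to dynamic programming, which finds a global optimum in polynomial time when it is given the constraints~\cite{BB}.
But a hill climber, like an evolving population, does not read the constraints or compute a tree decomposition.
It tries variants of what it has and keeps those that are fitter.

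Cohen, Cooper, Kaznatcheev and Wallace~\cite{CCKW} showed that steepest ascent can be exponentially slow on Boolean problems of treewidth 7.
They related this to the possibility that biological evolution never reaches a fitness peak~\cite{K19}, and they closed by asking for conditions that rule out exponentially long steepest ascents.
Later work has looked for such conditions in the constraints, and has found that they must be very restrictive.

We give a condition on the search instead.
We allow the climber to recover parts of assignments that it has already visited, by recombining with them.
Borrowing the breeder's term for mating with an ancestor, we call this \emph{backcrossing}.
It turns out that on a landscape of bounded treewidth every long ascent, however it was designed, must discard building blocks that would later be valuable.
It does so often enough that a randomly chosen ancestor has a good chance of supplying one.

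\subsection{Soft constraints and crossover}

A Boolean valued constraint satisfaction problem (VCSP) on variables $1,\dots,n$ defines a \emph{fitness function} $F(x)=\sum_S c_S(x)$ on $\{0,1\}^n$, to be maximised.
Each soft constraint $c_S$ is an arbitrary real function of the variables in its non-empty \emph{scope} $S$.
The \emph{constraint graph} $G$ joins two variables when they share a scope.
An assignment is a \emph{local optimum} if no flip of one variable increases $F$, and the landscape is \emph{single-peaked} if it has only one local optimum.
An \emph{ascent} repeatedly makes an improving flip, and \emph{steepest ascent} always makes a best one.

The order of the variables plays the role of the order of genes on a chromosome.
For $0\le i\le n$, let $S_i$ be the set of variables $j\le i$ that have a neighbour greater than $i$.
The \emph{width} (or vertex separation) of the order is $\max_i|S_i|$.
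The least width of any order is the pathwidth of $G$~\cite{Kinnersley}, which is at least its treewidth.
The construction of~\cite{CCKW} has width at most 7 in its natural order.

We write $x[A\leftarrow y]$ for the assignment that agrees with $y$ on the set $A$ and with $x$ elsewhere.
A \emph{crossover} takes a current assignment $x$ and a mate $y$, and returns an offspring $z$.
We include selection in the following three operators, so that each satisfies $F(z)\ge F(x)$.
\begin{itemize}
\item \emph{Two-point crossover} chooses a non-empty interval $A$ of variables uniformly at random.
It returns $x[A\leftarrow y]$ if this is fitter than $x$, and returns $x$ otherwise.
\item \emph{Partition crossover}~\cite{TWC} takes the subgraph of $G$ induced by the variables on which $x$ and $y$ differ.
It copies from $y$ each connected component $C$ of this subgraph for which $F(x[C\leftarrow y])>F(x)$.
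\item \emph{Blind crossover}, defined in Section~\ref{sec:blocks}, makes $O(n^2)$ comparisons of fitness values and is not told $G$.
Its offspring is always at least as fit as that of partition crossover.
\end{itemize}

\begin{defn}\label{def:backcross}
A \emph{backcrossing ascent} starts at any assignment $x_0$.
In generation $t=0,1,2,\dots$ it chooses $s$ uniformly from $\{0,\dots,t\}$ and forms the offspring $z_t$ of $x_t$ with mate $x_s$.
If $z_t$ is a local optimum, it stops.
Otherwise it moves to some assignment $x_{t+1}$ that is strictly fitter than $z_t$.
\end{defn}

The main example takes $x_{t+1}$ to be a fittest neighbour of $z_t$.
However, our results allow any rule for choosing $x_{t+1}$, including an adversary who knows $F$ and the whole past.

\subsection{Bounded treewidth and local search}

The pathwidth needed for an exponential steepest ascent was reduced to four by Kaznatcheev and van Marle~\cite{KvM}.
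It was then reduced to two by Kaznatcheev and Vazquez Alferez and, in parallel, by van Marle (see~\cite{KVgreed}).
Kaznatcheev and Volgering~\cite{KVol} gave Boolean instances of pathwidth three in which \emph{every} ascent from a designated start is exponential.
Heimann, Hoang and Hougardy~\cite{HHH} obtained the same on a path with five-valued variables.
Polynomial bounds are known for all ascents on Boolean trees~\cite{KCJ}, for several non-greedy rules on oriented instances~\cite{KVwhen}, and for steepest and random ascents when the vertex cover number is bounded~\cite{Kvc}.

That crossover can help is an old idea.
Horn, Goldberg and Deb~\cite{HGD} observed it experimentally on their long path landscapes.
It has been proved for particular functions, such as real royal roads~\cite{JW} and the Ising model on binary trees~\cite{Sudholt}.
Recombining successive local optima by partition crossover is a successful heuristic~\cite{CWOT}.
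We are not aware of an earlier polynomial bound for a hill climber, with or without crossover, that holds on all landscapes of bounded treewidth.

\subsection{Summary}

Our main result, Theorem~\ref{thm:main}, is that a backcrossing ascent stops after $n^{O(k)}$ expected generations.
With partition crossover or blind crossover, $k$ is the treewidth.
With two-point crossover, $k$ is the width of the order.
The search is not told $k$, and the bound does not depend on the weights.
The record of ancestors can also be replaced by a population of polynomial size whose members die at random (Corollary~\ref{cor:population}).

A crossover can change many variables at once, so one might suspect that large moves alone explain this result.
We therefore begin, in Section~\ref{sec:gears}, with single-peaked landscapes of pathwidth 6 on which neither large random mutations nor uniform crossover give a polynomial climb.

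\section{Hard landscapes for large mutations}
\label{sec:gears}

Long paths that resist multi-bit mutations have been constructed recursively~\cite{HGD,Rudolph}.
It was shown in~\cite{CCKW} that the basic recursion of this kind cannot be expressed with bounded treewidth.
Here we use a train of loosely meshed gears, each turning twice as fast as the one before it.

\subsection{A train of gears}

Fix $m,r\ge1$.
A \emph{gear} consists of $3r$ Boolean variables $z_1,\dots,z_{3r}$.
Put $b_j=z_j\oplus z_{3r}$, and call the gear \emph{well formed} if $b_1\ge b_2\ge\dots\ge b_{3r}$.
Its \emph{position} and its \emph{sector} are
\[
\pi=3r\,z_{3r}+\sum_j b_j \qquad\text{and}\qquad \sigma=3z_{3r}+b_r+b_{2r}.
\]
The well formed states are $1^j0^{3r-j}$, at position $j$, and $0^j1^{3r-j}$, at position $3r+j$, for $0\le j<3r$.
They form a cycle of length $6r$ on which Hamming distance equals cyclic distance, and they satisfy $\sigma=\lfloor\pi/r\rfloor$.

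Take gears numbered $0,\dots,m$, with positions $\pi_i$ and sectors $\sigma_i$.
Let $s_0=0$, and for $1\le i\le m$ define
\[
e_i=(\sigma_i-2\sigma_{i-1})\bmod 6,\qquad s_i=2s_{i-1}+e_i .
\]
A state of the gears is \emph{legal} if gear 0 is all zero, every gear is well formed, and every $e_i$ is at most 2.
Let $\nu$ count the failures among the individual conditions: $z_j=0$ in gear 0, $b_j\ge b_{j+1}$ in each gear, and $e_i\le2$.
We add one switch variable $\beta$, so that $n=3r(m+1)+1$, and set
\[
\Phi=\sum_{i=1}^m\bigl(rs_i+\pi_i-r\sigma_i\bigr),\qquad
F=\begin{cases}\Phi-H\nu&\text{if }\beta=1,\\ -1-(\text{number of ones in the gears})&\text{if }\beta=0.\end{cases}
\]
Here $H$ is large enough that $\Phi-H<-1-n$ in every state.
The \emph{start} has $\beta=1$ and all gears zero, and its fitness is 0.
Call an assignment \emph{viable} if $F\ge0$.
Since $\Phi\ge0$ in legal states, the viable assignments are exactly the legal states with $\beta=1$.
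There are $(3r)^m$ of them.

\subsection{Lower bounds on the number of moves}

\begin{prop}\label{prop:gears}
This landscape is single-peaked and has an order of width at most 6.
Any sequence of viable assignments from the start to the peak that changes at most $r$ variables per move has at least $2^{m+1}-2$ moves.
\end{prop}

\begin{proof}
Each $s_i$ is a linear combination of $e_1,\dots,e_i$.
Hence each term of $F$ involves, besides $\beta$, either at most the variables $z_j,z_{j+1},z_{3r}$ of one gear, or at most the variables $z_r,z_{2r},z_{3r}$ of two consecutive gears.
List $\beta$ first and then the gears in turn.
Within each gear list $z_r,z_{2r},z_{3r}$ first and then the rest in order.
This order has width at most 6.

If $\beta=1$ and the state is illegal, then flipping $\beta$ improves $F$.
If $\beta=0$, then we can improve $F$ by flipping a one to zero or, if there are no ones, by flipping $\beta$.
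Now take a viable assignment.
If some gear $i\ge1$ is not at the last position of its sector, then advancing it adds 1 to $\Phi$.
Otherwise take the largest $i$ with $e_i<2$, if there is one, and advance gear $i$.
This adds 1 to $e_i$ and, if $i<m$, changes $e_{i+1}$ from 2 to 0.
The state remains legal, $s_i$ increases by 1 and no other $s_j$ changes, so again $\Phi$ increases by 1.
Just one assignment is left: every $e_i$ is 2 and every gear $i\ge1$ is at the end of its sector.
This is the peak, and it has $s_m=2^{m+1}-2$.

Finally, consider a move of at most $r$ flips between viable assignments.
Each sector changes, modulo 6, by some $\delta_i\in\{-1,0,1\}$, with $\delta_0=0$.
The change in $e_i$ lies in $[-2,2]$ and is congruent modulo 6 to $\delta_i-2\delta_{i-1}\in[-3,3]$, so these two numbers are equal.
By induction on $i$, the change in $s_i$ is $\delta_i$.
Thus $s_m$, which is 0 at the start, changes by at most 1 per move.
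\end{proof}

A \emph{uniform mutation} chooses a number $\rho$ in any way and flips a uniformly random set of $\rho$ variables.
This includes independent mutation of each variable at any common rate.
A \emph{uniform crossover} copies each variable from one of two parents, using independent fair coins.

\begin{cor}\label{cor:gears}
Let $r=m^2$.
Suppose that a process begins with the start alone, and produces each new assignment by uniform mutation or uniform crossover from viable assignments produced earlier.
However the parents are selected, with probability $1-o(1)$ the peak is not among the first $2^m=2^{\Omega(n^{1/3})}$ new assignments.
\end{cor}

\begin{proof}
Call an offspring a \emph{leap} if it is viable and at distance more than $r$ from its first parent.
A mutation with $\rho\le r$ gives no leap.
Nor does one with $\rho>n-3r$, since it alters gear 0.
For any other $\rho$, the offspring is uniform on $\binom n\rho\ge\binom nr\ge2^r$ assignments.
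A crossover gives no leap if the parents are within distance $r$, and otherwise its offspring is uniform on more than $2^r$ assignments.
So the probability of a leap among $2^m$ offspring is at most $2^m(3m^2)^m2^{-m^2}=o(1)$.
Without a leap, Proposition~\ref{prop:gears} applies to the line of first parents leading to the peak, and $2^m<2^{m+1}-2$ for $m\ge2$.
\end{proof}

\section{Polynomial local search with bounded treewidth}
\label{sec:main}

We now turn to backcrossing, and assume throughout that $n\ge2$ and $k\ge1$.
The argument has four stages.
We first identify the building blocks that a crossover can transfer.
We then show that in any long sequence of well separated fitness levels, some assignment holds a block that would substantially improve a later one.
Next we remove the dependence on the weights.
Finally we show that a random ancestor supplies such a block often enough.

\subsection{Stage 1: Building blocks}
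\label{sec:blocks}

The following structure is used only in the analysis. The search never sees it.

\begin{defn}
A \emph{hierarchy} for $F$ is a rooted tree in which each node has at most two children.
Each node $u$ has three sets of variables, a \emph{block} $A_u$, a \emph{bag} $B_u$ and an \emph{interface} $I_u\subseteq B_u$, together with a function $F_u:\{0,1\}^n\to\mathbb R$.
We require that:
\begin{enumerate}
\item[(H1)] at the root, $F_u=F$ and $I_u=\emptyset$;
\item[(H2)] $I_v\subseteq B_u$ for each child $v$ of $u$, and $F_u-\sum_vF_v$, with the sum over these children, depends only on the variables in $B_u$;
\item[(H3)] if $x$ and $y$ agree on $I_u$, then $F(x[A_u\leftarrow y])-F(x)=F_u(y)-F_u(x)$.
\end{enumerate}
Its \emph{width} is $\max_u|B_u\setminus I_u|$, and its \emph{height} is the largest number of edges on a path from the root to a leaf.
A crossover has \emph{reliability} $p$ for the hierarchy if, for every node $u$ and all $x,y$ that agree on $I_u$, its offspring is at least as fit as $x[A_u\leftarrow y]$ with probability at least $p$.
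\end{defn}

We can now define \emph{blind crossover}.
Write $v\oplus U$ for the assignment $v$ with all variables in $U$ flipped, and say that $U$ is \emph{improving at} $v$ if $F(v\oplus U)>F(v)$.
The operator maintains an assignment $z$ and a list $U_1,\dots,U_\ell$ of disjoint sets.
Initially $z=x$, and the list has one singleton for each variable on which $x$ and $y$ differ.
Writing $v_j=z\oplus U_1\oplus\dots\oplus U_j$, with $v_0=z$, it repeatedly applies the first applicable rule:
\begin{enumerate}
\item If some $U_j$ is improving at $z$, replace $z$ by $z\oplus U_j$ and delete $U_j$.
\item If some $U_j$ is improving at $v_{j-1}$, take the least $i$ such that $U_j$ is improving at $v_i$. Then $1\le i<j$. Replace $U_i$ and $U_j$ by their union.
\item Return $z$.
\end{enumerate}
Each round makes $O(n)$ comparisons, and each round but the last shortens the list.
Rule 2 detects an interaction through a change of sign.
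That test goes back to Munetomo and Goldberg~\cite{MG}, and tests of this kind have been used to learn a graph for partition crossover~\cite{PTFK}.
What we need is a guarantee for every single call.

\begin{lem}\label{lem:blind}
For all $x$ and $y$, the offspring of blind crossover is at least as fit as that of partition crossover.
\end{lem}

\begin{lem}\label{lem:hierarchy}
(a) If the order of the variables has width at most $k$, then $F$ has a hierarchy of width at most $k$ and height $\lceil\log_2n\rceil$ whose blocks are intervals.
Two-point crossover has reliability $n^{-2}$ for it.

(b) If $G$ has treewidth at most $k$, then $F$ has a hierarchy of width at most $3k+3$ and height $O(\log n)$ for which partition crossover and blind crossover have reliability 1.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Stage 2: Long climbs discard good blocks}

Fix a hierarchy of width at most $w$ and height at most $h$, and put
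\[
K=2^{h+1},\qquad M=2^{(w+1)(h+1)}.
\]
We say that $y$ \emph{improves $x$ by more than} $\varepsilon$ if there is a node $u$ such that $x$ and $y$ agree on $I_u$ and $F_u(y)-F_u(x)>\varepsilon$.

The next lemma is the centre of the proof.
In a counter, the numbers of values taken by the two halves multiply, because the low half is reset whenever the high half advances.
If neither half may ever get worse while its interface looks the same, then these numbers can only add.
The halving recursion that exploits this follows Gusfield's bound for parametric shortest paths~\cite{Gusfield}; see also~\cite{FBS} for parametric problems of bounded treewidth.
In those problems monotonicity comes from optimality.
Here the assignments are arbitrary, and we need a version that tolerates errors.

\begin{lem}[Exchange lemma]\label{lem:exchange}
Let $\Delta>0$, and let $y_1,\dots,y_M$ be assignments with $F(y_{j+1})-F(y_j)\ge\Delta$ for all $j<M$.
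Then for some $i<j$, the assignment $y_i$ improves $y_j$ by more than $\Delta/K$.
\end{lem}

\begin{proof}
Suppose not, and let $\varepsilon=\Delta/K$.
We prove the following claim by induction on $\eta$.
If the subtree at $u$ has height at most $\eta$, and the assignments $y_j$ with $j\in J$ all agree on $I_u$, then the values $F_u(y_j)$ with $j\in J$ can be covered by $N_\eta$ closed intervals of length $\ell_\eta$, where
\[
N_\eta=2^{w+(w+1)\eta},\qquad \ell_\eta=(2^{\eta+1}-2)\varepsilon .
\]

Split $J$ into at most $2^w$ classes according to the values on $B_u$.
If $u$ is a leaf, then $F_u$ is constant on each class by (H2), and the claim holds.

Otherwise fix one class.
On it, (H2) gives $F_u(y_j)=\gamma+a_j+b_j$, where $\gamma$ is constant and $a_j,b_j$ are the values at $y_j$ of the functions of the two children.
(We take $b_j=0$ if there is only one child.)
The members of the class agree on the interfaces of the children.
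By induction, the $a_j$ are covered by $N_{\eta-1}$ intervals of length $\ell_{\eta-1}$, which we number from left to right.
By our supposition, $a_i\le a_j+\varepsilon$ for all $i<j$ in the class.
So the running maximum $\bar a_j=\max_{i\le j}a_i$, taken within the class, satisfies
\[
\bar a_j-\varepsilon\le a_j\le\bar a_j .
\]
Label $j$ by the first interval that contains $\bar a_j$.
This is also the first interval whose right end is at least $\bar a_j$, so the label never decreases as $j$ increases.
Give $j$ a second label in the same way, using the $b_j$.

Since both labels are non-decreasing, at most $2N_{\eta-1}$ pairs of labels occur.
For a fixed pair, $\gamma+a_j+b_j$ lies in an interval of length $2(\ell_{\eta-1}+\varepsilon)=\ell_\eta$.
Summing over the classes gives $2^w\cdot2N_{\eta-1}=N_\eta$ intervals, which proves the claim.

At the root, the claim covers $F(y_1),\dots,F(y_M)$ by $M/2$ intervals of length less than $K\varepsilon=\Delta$.
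Each such interval contains at most one of these $M$ values, a contradiction.
\end{proof}

For the hierarchies of Lemma~\ref{lem:hierarchy} we have $M=n^{O(k)}$.
Proposition~\ref{prop:ruler} in the appendix shows that the exponent in the exchange lemma must grow linearly with $k$.

\subsection{Stage 3: Few scales of fitness}

The \emph{scale} of a number $\delta>0$ is the integer power of two $\Delta$ with $\Delta\le\delta<2\Delta$.
Let $R$ be the number of different scales among all positive differences $F(x)-F(y)$.
We may assume that $F$ is not constant, so $R\ge1$.
The following is a form of a lemma of Goemans (see~\cite{Radzik}), and we include the short proof.

\begin{lem}\label{lem:scales}
If $G$ has treewidth at most $k$, then $R=O(\mu\log\mu)$, where $\mu=2^kn$.
\end{lem}

\begin{proof}
Write $F$ as a multilinear polynomial.
Each non-constant monomial is a clique of $G$, and $G$ is $k$-degenerate, so there are at most $\mu$ such monomials.
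Hence there is a fixed $c\in\mathbb R^\mu$ such that every difference $F(x)-F(y)$ equals $c\cdot v$ for some $v\in\{-1,0,1\}^\mu$.
List the scales in increasing order, and choose one difference from every second scale.
This gives $q=\lceil R/2\rceil$ positive numbers, each more than twice the one before.
Their $2^q$ subset sums are distinct, so the corresponding sums of vectors in $\{-q,\dots,q\}^\mu$ are distinct.
Thus $2^q\le(2q+1)^\mu$, which gives $q=O(\mu\log\mu)$.
\end{proof}

This already deals with a climber that tries all of its ancestors at every step.

\begin{prop}\label{prop:greedy}
Let $x_0,\dots,x_T$ have strictly increasing fitness.
Suppose that $x_{t+1}$ is at least as fit as $x_t[A_u\leftarrow x_s]$ whenever $s\le t<T$ and $x_s,x_t$ agree on $I_u$.
Then $T<2KMR$.
\end{prop}

\begin{proof}
Otherwise some $2KM$ steps have gains of the same scale $\Delta$.
Take the starting assignment of every $2K$-th one of these steps.
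This gives $M$ assignments whose consecutive fitness values differ by at least $2K\Delta$.
By Lemma~\ref{lem:exchange}, one of them is improved by more than $2\Delta$ by an earlier one.
By (H3), the step leaving it gains more than $2\Delta$, so its scale is not $\Delta$.
\end{proof}

For example, suppose that the order has width $k$, for fixed $k$.
Then steepest ascent over all single flips and all two-point recombinants with ancestors stops after $O(n^{k+3}\log n)$ steps.

\subsection{Stage 4: One random ancestor}

Proposition~\ref{prop:greedy} does not apply directly to a random mate.
In generation $t$ the best ancestor may be chosen with probability only $1/(t+1)$, so a run of length $T$ may make a best choice only about $\log T$ times.
We need many useful pairs of ancestor and descendant, and we get them by applying the exchange lemma to many subsequences at once.

\begin{lem}\label{lem:random}
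Suppose that the crossover has reliability $p$, and let $E=2MR$.
For every positive integer $L$, the probability that a backcrossing ascent lasts more than $EL$ generations is at most
\[
ER\,4^K\exp\Bigl(-\frac{pL}{2ME}\Bigr).
\]
\end{lem}

\begin{proof}
Let $T=EL$, and divide the generations $0,\dots,T-1$ into $E$ consecutive \emph{epochs} of length $L$.
For each of the $R$ scales $\Delta$ and each $t<T$, define
\[
q_t(\Delta)=\frac pT\,\bigl|\{s\le t: x_s\text{ improves }x_t\text{ by more than }\Delta/K\}\bigr| ,
\]
and let $X_t(\Delta)$ be the indicator of the event $F(z_t)-F(x_t)>\Delta/K$.
Set both to zero if the ascent stops before generation $t$.
The number $q_t(\Delta)$ is determined by the history before the mate of $x_t$ is drawn.
Conditional on that history, $X_t(\Delta)=1$ with probability at least $q_t(\Delta)$, by (H3) and the definition of reliability.

Let $\lambda=pL/(ME)$.
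Call an epoch $J$ \emph{unlucky for} $\Delta$ if
\[
\sum_{t\in J}q_t(\Delta)\ge\lambda\qquad\text{and}\qquad\sum_{t\in J}X_t(\Delta)\le2K .
\]
Fix $J$ and $\Delta$.
The conditional expectation of $2^{-X_t}$ is at most $1-q_t/2\le e^{-q_t/2}$, so the product $\prod_{t\in J}2^{-X_t}e^{q_t/2}$ has expectation at most 1.
By Markov's inequality, $J$ is unlucky for $\Delta$ with probability at most $4^Ke^{-\lambda/2}$.
There are $ER$ pairs $(J,\Delta)$.
It therefore suffices to show that if $x_T$ exists, then some epoch is unlucky for some scale.

If $x_T$ exists, then every epoch has a positive total gain in fitness, and some $2M$ epochs have total gains of the same scale $\Delta$.
Let $J_1,\dots,J_M$ be the first, third, fifth, and so on, of these epochs.
Call a pair $s<t$ from two different epochs $J_i$ \emph{useful} if $x_s$ improves $x_t$ by more than $\Delta/K$.

Take any tuple $(t_1,\dots,t_M)\in J_1\times\dots\times J_M$.
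A whole epoch of gain at least $\Delta$ lies between $t_i$ and $t_{i+1}$, so $F(x_{t_{i+1}})-F(x_{t_i})\ge\Delta$.
By Lemma~\ref{lem:exchange}, the tuple contains a useful pair.
There are $L^M$ tuples, and each pair lies in $L^{M-2}$ of them, so there are at least $L^2$ useful pairs.
At least $L^2/M$ of these have their later member in the same epoch $J_j$.
Hence
\[
\sum_{t\in J_j}q_t(\Delta)\ge\frac{pL^2}{MT}=\lambda .
\]
On the other hand, fitness never decreases and the total gain in $J_j$ is less than $2\Delta$.
So fewer than $2K$ of its crossovers gain more than $\Delta/K$.
Thus $J_j$ is unlucky for $\Delta$.
\end{proof}

Putting the four stages together gives our main theorem.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property.
Consider a Boolean VCSP on $n\ge2$ variables, let $k\ge1$, and suppose that either
\begin{enumerate}
\item[(a)] the order of the variables has width at most $k$, and two-point crossover is used; or
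\item[(b)] the constraint graph has treewidth at most $k$, and partition crossover or blind crossover is used.
\end{enumerate}
Then for every start, every rule for choosing improving steps and every $\tau\ge1$, the backcrossing ascent reaches a local optimum within $\tau n^{Ck}$ generations with probability at least $1-e^{-\tau}$.
In particular, the expected number of generations is $n^{O(k)}$.
\end{thm}

\begin{proof}
In both cases the treewidth is at most $k$.
By Lemmas~\ref{lem:hierarchy} and~\ref{lem:scales}, each of $K$, $M$, $R$, $E$ and $1/p$ is $n^{O(k)}$.
Apply Lemma~\ref{lem:random} with
\[
L=\Bigl\lceil\frac{2ME}{p}\bigl(2K+\ln(ER)+\tau\bigr)\Bigr\rceil .
\]
The probability bound is then at most $e^{-\tau}$, and $EL\le\tau n^{Ck}$ for a suitable $C$.
\end{proof}

Recombination may be rare.
If it is attempted with probability only $\alpha$ in each generation, then the reliability becomes $\alpha p$ and the bound grows by a factor of $1/\alpha$.
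Nor must the ancestors be kept on purpose, as long as old types survive for a while.

\begin{cor}\label{cor:population}
Under either hypothesis of Theorem~\ref{thm:main}, modify the ascent as follows.
Keep a population of $N$ assignments, initially all equal to $x_0$.
In generation $t$, the mate of $x_t$ is a uniformly random member of the population, and $x_{t+1}$ then replaces an independently chosen uniformly random member.
There is an absolute constant $C'$ such that, if $\tau\ge1$ and $N\ge\tau n^{C'k}$, a local optimum is reached within $N$ generations with probability at least $1-2e^{-\tau}$.
\end{cor}

\begin{proof}
Take $L=\lfloor N/(4E)\rfloor$ and $T=EL$, so that $4T\le N\le8T$.
Each $t<T$ has an independent uniformly random slot in which $x_t$, if it exists, is stored.
(For $t=0$ the slot already holds $x_0$.)
Say that $t$ \emph{survives} if no $t'$ with $t<t'<T$ has the same slot.
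If we expose the slots in reverse order, each $t$ fails to survive with conditional probability at most $1/4$.
By Hoeffding's inequality, every epoch has at least $L/2$ survivors, except with probability at most $Ee^{-L/8}$.

Now repeat the proof of Lemma~\ref{lem:random}.
Let $q_t(\Delta)$ be $p/N$ times the number of current members that improve $x_t$ by more than $\Delta/K$, and let $\lambda=pL^2/(4MN)\ge pL/(32ME)$.
The bound $4^Ke^{-\lambda/2}$ for an unlucky epoch holds as before.
Forming the tuples from $\lceil L/2\rceil$ survivors of each epoch gives at least $L^2/4$ useful pairs $s<t$, and in each of them $x_s$ is still present in generation $t$.
So, once again, if $x_T$ exists then some epoch is unlucky.
The total probability of failure is at most $Ee^{-L/8}+ER\,4^Ke^{-\lambda/2}$, which is at most $2e^{-\tau}$ for a suitable $C'$.
\end{proof}

\section{Conclusion and Discussion}

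Bounded treewidth does make local search efficient, provided that the search can recombine suitably with its own past.
Theorem~\ref{thm:main} applies to all the Boolean constructions in~\cite{CCKW,KvM,KVgreed,KVol}, and it shows that no other construction of bounded treewidth can defeat backcrossing with partition or blind crossover.
Steepest ascent with blind crossover has no parameters and makes $O(n^2)$ fitness comparisons per generation.
Since it only compares, the guarantee also holds when the fitness is any strictly increasing function of a VCSP of bounded treewidth.

On a single-peaked landscape, the local optimum that is reached is the global one.
The gears of Section~\ref{sec:gears} therefore separate two kinds of inheritance.
A population of polynomial size that exchanges contiguous segments reaches their peak in polynomial time, by Corollary~\ref{cor:population}.
A population that relies on uniform mutation and free recombination among viable parents does not, by Corollary~\ref{cor:gears}.
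For models of evolution, this suggests that the long transients of~\cite{CCKW} depend on the loss of old genotypes or on the absence of linked recombination, as well as on the landscape.

We have not tried to optimise the exponents, and they are far too large to predict behaviour in practice.
The sequences in Proposition~\ref{prop:ruler} change many variables per step, so it remains open whether backcrossing with single improving flips has a bound of the form $f(k)\,n^{O(1)}$.
It would also be interesting to know how small the population can be.
Finally, our results do not bear on the conjecture of Kaznatcheev and Volgering~\cite{KVol} that, without any recombination, Boolean instances of treewidth two always have some short ascent.

\appendix
\section{Proofs of Lemmas}
\label{app:proofs}

Fix $x$ and $y$, and let $D$ be the set of variables on which they differ.
For $U\subseteq D$ put $g(U)=F(x\oplus U)-F(x)$.
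Every scope is a clique of $G$, so it meets at most one connected component of the induced subgraph $G[D]$.
Hence
\begin{equation}\label{eq:additive}
g(U)=\sum_Cg(U\cap C),
\end{equation}
where the sum is over these components.
In particular, partition crossover gains exactly $\sum_C\max(0,g(C))$.

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Write $z=x\oplus Z$.
At all times the sets in the list partition $D\setminus Z$.
When Rule 2 merges $U_i$ and $U_j$, the gain from flipping $U_j$ is different at $v_{i-1}$ and at $v_i=v_{i-1}\oplus U_i$.
Some scope must therefore meet both $U_i$ and $U_j$.
By induction, each set in the list lies within one component of $G[D]$.

Fix a component $C$.
By~\eqref{eq:additive}, the value $g(Z\cap C)$ changes only when Rule 1 flips a subset of $C$, and it then increases.
So $g(Z\cap C)\ge0$ at the end.
Also at the end, Rule 2 does not apply, so $F(v_j)\le F(v_{j-1})$ for every $j$.
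Using~\eqref{eq:additive} again,
\[
g(C)-g(Z\cap C)=\sum_{j:\,U_j\subseteq C}\bigl(F(v_j)-F(v_{j-1})\bigr)\le0 .
\]
Summing over the components gives $g(Z)\ge\sum_C\max(0,g(C))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hierarchy}]
(a) The nodes are intervals $(a,b]=\{a+1,\dots,b\}$, and the root is $(0,n]$.
If $b-a\ge2$, the children are $(a,c]$ and $(c,b]$, where $c=\lfloor(a+b)/2\rfloor$.
For $u=(a,b]$, let $A_u=(a,b]$ and $I_u=S_a\cup S_b$.
Let $F_u$ be the sum of the constraints whose last variable lies in $A_u$.
Let $B_u=I_u\cup S_c$ at an internal node, and $B_u=I_u\cup\{b\}$ at a leaf.

Condition (H1) holds because $S_0=S_n=\emptyset$.
Every constraint in $F_u$ has its scope inside $A_u\cup S_a$.
This gives (H2) at a leaf, while at an internal node $F_u$ is exactly the sum of the functions of its children.
For (H3), suppose that $x$ and $y$ agree on $I_u$.
The constraints in $F_u$ have the same values at $x[A_u\leftarrow y]$ as at $y$.
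Any other constraint meets $A_u$ only in variables of $S_b$, so it has the same value at $x[A_u\leftarrow y]$ as at $x$.
Finally, two-point crossover chooses $A_u$ with probability $2/(n(n+1))\ge n^{-2}$.

(b) By a theorem of Bodlaender~\cite{Bodlaender}, an $n$-vertex graph of treewidth at most $k$ has a rooted binary tree decomposition with bags of size at most $3k+3$ and height $O(\log n)$, where the implied constant is absolute.
Take its bags as the $B_u$.
Let $I_u$ be the intersection of $B_u$ with the bag of its parent, or the empty set at the root.
Let $A_u$ be the union of the bags in the subtree at $u$, with $I_u$ removed.
Let $F_u$ be the sum of the constraints whose scopes meet $A_u$.
Then (H1) is immediate.

A variable of $A_u$ occurs only in bags of the subtree at $u$, and every scope lies inside some bag.
So a scope that meets $A_u$ lies inside $A_u\cup I_u$, which gives (H3).
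The blocks of the children of $u$ are subsets of $A_u$, and no scope meets two of them.
A scope that meets $A_u$ but no block of a child lies inside $B_u$.
This gives (H2).

If $x$ and $y$ agree on $I_u$, then $D\cap A_u$ is a union of components of $G[D]$.
By~\eqref{eq:additive}, we have $g(D\cap A_u)\le\sum_C\max(0,g(C))$.
So partition crossover has reliability 1, and by Lemma~\ref{lem:blind} so does blind crossover.
\end{proof}

We end by showing that the exchange lemma needs $n^{\Omega(k)}$ assignments.
The construction is in the spirit of Carstensen's lower bound for parametric shortest paths~\cite{Carstensen}, with cyclic shifts keeping the width bounded.

\begin{prop}\label{prop:ruler}
For all $w,d\ge1$ there is a VCSP on $n=w2^d$ Boolean variables, of pathwidth less than $2w$, with a sequence of $(n/w)^w$ assignments of strictly increasing fitness in which partition crossover with an earlier member never improves a later one.
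\end{prop}

\begin{proof}
Let $W=2^w$.
Read consecutive groups of $w$ variables as numbers $\xi_0,\dots,\xi_{2^d-1}$ modulo $W$.
For $0<i<2^d$, let $\omega(i)$ be the exponent of the largest power of two dividing $i$, and set
\[
F=\sum_{0<i<2^d}(2^dW)^{-\omega(i)}\,\bigl((\xi_i-\xi_{i-1})\bmod W\bigr).
\]
The scope of term $i$ consists of groups $i-1$ and $i$.
For each $a=(a_0,\dots,a_{d-1})\in\{0,\dots,W-1\}^d$, define an assignment by $\xi_0=0$ and $\xi_i=\xi_{i-1}+a_{\omega(i)}$ modulo $W$.
Order these $W^d=(n/w)^w$ assignments lexicographically by $a$.

Let $a$ precede $a'$, and let $j$ be the first index at which they differ.
A component of the difference between their assignments occupies a maximal run of differing groups, say $\xi_f,\dots,\xi_l$, and $\omega(f)\ge j$.
The component meets the scope of some term $i$ with $\omega(i)=j$.
Indeed, if $\omega(f)=j$ we can take $i=f$.
If $\omega(f)>j$, then every index strictly between $f$ and $f+2^j$ has $\omega<j$.
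So $l\ge f+2^j-1$, and we can take $i=f+2^j$, which is less than $2^d$.

Among the terms whose scopes meet the component, those with $\omega(i)<j$ are equal for $a$ and $a'$.
Those with $\omega(i)=j$ each favour $a'$ by at least $(2^dW)^{-j}$.
The remaining terms differ by less than $2^dW\cdot(2^dW)^{-j-1}$ in total.
So every component strictly favours $a'$, which proves both assertions.
\end{proof}

\end{document}
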